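# The critical Sobolev exponent for almost sure and complete consistency of the wavelet regression estimator on a randomly shifted grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet regression estimator with resolution $2^m=O(n^{1/3})$ and negatively orthant dependent errors is known to be almost surely and completely consistent for Hölder continuous functions in the Sobolev space $H^\nu$, $\nu>1/2$. We determine how far $\nu$ can be lowered when the design is an equispaced grid with a uniform random offset and consistency is required at almost every point. For $2^m\asymp n^{1/3}$ the critical exponent is $1/12$. If $1/12<\nu\le1/2$, then under standard moment conditions both kinds of consistency hold outside a set of Hausdorff dimension at most $\max\{1-2\nu,\,2-12\nu\}$, and this bound is attained. If $\nu<1/12$, the estimator can be almost surely unbounded at almost every point, even without noise. For complete consistency, no random design with absolutely continuous points and spacings $O(1/n)$ does better, and an independently jittered grid reaches $\nu=1/12$ itself. The results extend to $2^m\asymp n^a$, $0<a<1$, with critical exponent $a/4$.

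*Mathematics Subject Classification.* 62G08, 60F15, 42C40, 46E35.

*Key words and phrases.* Wavelet estimator, complete consistency, negatively orthant dependent errors, Riemann sums, Hausdorff dimension.

## 1. Introduction

We study the regression model
$$Y_i=g(x_i)+\vartheta_i,\qquad 1\le i\le n, \tag{1.1}$$
with an unknown function $g$, errors $\vartheta_i$, and design points $0\le x_1\le\dots\le x_n\le1$ that depend on $n$. Let $\phi$ be an orthonormal scaling function, and put
$$E_m(x,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mx-k)\phi(2^ms-k).$$
The wavelet estimator of Antoniadis et al. [2] is
$$\widehat g_n(x)=\sum_{i=1}^nY_i\int_{\Gamma_i}E_m(x,s)\,ds. \tag{1.2}$$
Here $\Gamma_i=[s_{i-1},s_i)$, with $s_0=0$, $s_n=1$ and $s_i=(x_i+x_{i+1})/2$ for $0<i<n$.

**Definition 1.1.** A sequence $\{Z_i\}$ is *negatively orthant dependent* (NOD) if
$$\mathrm P\Big(\bigcap_{i\in J}\{Z_i>z_i\}\Big)\le\prod_{i\in J}\mathrm P(Z_i>z_i),\qquad \mathrm P\Big(\bigcap_{i\in J}\{Z_i\le z_i\}\Big)\le\prod_{i\in J}\mathrm P(Z_i\le z_i)$$
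for every finite set $J$ and all real $z_i$.

Ding [6] established almost sure and complete consistency of (1.2) for NOD errors. That paper assumes $2^m=O(n^{1/3})$, spacings $O(1/n)$, and a Hölder continuous $g\in H^\nu$ with $\nu>1/2$. Related work enlarges the class of errors: see Ding and Chen [7] for widely orthant dependence and He and Chen [9] for $m$-extended negative dependence. We ask instead how much smoothness of $g$ is needed.

For $\nu\le1/2$, an element of $H^\nu$ may be discontinuous and is determined only almost everywhere. The question is therefore naturally posed for almost every $x$ and almost every position of the sampling grid. Two known results might suggest that no smoothness is then required. Wavelet projections of an $L^2$ function converge almost everywhere (Kelly et al. [10]). Also, for independent, identically distributed observations with bounded responses, kernel estimators converge completely at almost every point (Greblicki et al. [8]).

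On a grid, however, (1.2) is a localized Riemann sum. Shifted Riemann sums over the whole circle can diverge almost everywhere. Ursell [16] gave an unbounded example and Rudin [13] a bounded one. The closest positive result is that of Marcinkiewicz and Salem [11], who showed that any positive amount of Sobolev smoothness restores convergence. For windows of length $n^{-1/3}$, their second moment method requires $\nu>1/6$.

We prove that the true exponent is $1/12$, and we find the largest possible dimension of the exceptional set. The main tool is a large value estimate for localized Riemann sums, Lemma 3.5. Its proof applies the Halász–Montgomery duality method [12] and then separates pairs of frequencies according to their greatest common divisor. The idea of splitting a kernel into a bounded part and a part of small operator norm comes from Fourier restriction theory; see Bourgain [4]. The dimension question is modeled on the work of Barceló et al. [3] on dispersive equations. The term $1-2\nu$ in the answer is the classical bound for the non-Lebesgue points of a Sobolev function [1].

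Section 2 states the assumptions and results, Section 3 contains the lemmas, and Section 4 proves the theorems.

The letters $c,C$ denote positive constants that may change from line to line. We write $|E|$ for Lebesgue measure, $I(\cdot)$ for an indicator, $\|y\|$ for the distance from $y$ to $\mathbb Z$, and $e(y)=e^{2\pi iy}$. The Fourier transform is $\mathcal Ff(\xi)=\int f(y)e(-\xi y)\,dy$. We say that $Z_n\to z$ *completely* if $\sum_n\mathrm P(|Z_n-z|>\varepsilon)<\infty$ for all $\varepsilon>0$.

## 2. Assumptions and main results

**Definition 2.1.** For $\nu\ge0$, the space $H^\nu$ consists of the real $g\in L^2(\mathbb R)$ with
$$\|g\|_{H^\nu}^2=\int(1+\xi^2)^\nu|\mathcal Fg(\xi)|^2d\xi<\infty.$$
The target value $g(x)$ is the limit of the averages of $g$ over $(x-r,x+r)$ as $r\to0$. An assertion of convergence to $g(x)$ includes the existence of this limit.

For $0<\nu<1$ we have (see [5, Section 3])
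$$\|g\|_{H^\nu}^2\asymp\|g\|_2^2+\iint\frac{|g(s)-g(t)|^2}{|s-t|^{1+2\nu}}\,ds\,dt. \tag{2.1}$$

**Definition 2.2.** A random design is *admissible* if it is independent of the errors, each design point has a density, and
$$\max_i|\Gamma_i|\le C_0/n \tag{2.2}$$
for a nonrandom $C_0$. We use two examples.

- A *shifted grid* is $x_i=(i-U_n)/n$, where each $U_n$ is uniform on $(0,1)$. The joint law of $\{U_n\}$ is arbitrary. In particular, the offsets may all be equal.
- A *jittered grid* is $x_i=(i-U_{ni})/n$, where for each $n$ the variables $U_{n1},\dots,U_{nn}$ are independent and uniform on $(0,1)$.

For an admissible design, changing $g$ on a null set almost surely leaves the data unchanged.

Fix $0<a<1$. We use the following assumptions.

(B1) $\phi$ is a real, compactly supported, Lipschitz orthonormal scaling function with $\int\phi=1$.

(B2) The level $m=m(n)$ is nonrandom, $m\to\infty$, and $2^m=O(n^a)$.

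(B3) $\{\vartheta_i\}$ is a mean zero NOD sequence. There is a random variable $X$ with $\mathrm E|X|^{1/(1-a)}<\infty$ such that $\mathrm P(|\vartheta_i|>y)\le C\,\mathrm P(|X|>y)$ for all $i$ and $y\ge0$.

(B4) The variable $X$ in (B3) satisfies $\mathrm E|X|^{(2-a)/(1-a)}<\infty$.

Put
$$d(\nu)=\max\{1-2\nu,\ 2-4\nu/a\}.$$
Then $d(\nu)<1$ exactly when $\nu>a/4$.

**Theorem 2.1.** *Assume* (B1)–(B3), *let the design be a shifted grid, and let $g\in H^\nu$ with $a/4<\nu\le1/2$. Then, for all $x\in(0,1)$ outside a set of Hausdorff dimension at most $d(\nu)$,*
$$\widehat g_n(x)\to g(x)\quad a.s.$$
*If* (B4) *also holds, the convergence at these points is complete.*

**Theorem 2.2.** *Assume* (B1) *and $2^m\asymp n^a$, and let $0\le\nu\le1/2$. The errors may have any law, and may be zero.*

(i) *For every admissible design there is $g\in H^\nu$ for which the set*
$$\Big\{x\in(0,1):\ \sum_n\mathrm P(|\widehat g_n(x)|>R)=\infty\ \text{ for all }R>0\Big\}$$
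*has Lebesgue measure one if $\nu<a/4$, and Hausdorff dimension at least $d(\nu)$ if $\nu\ge a/4$.*

(ii) *For every shifted grid there is $g\in H^\nu$ for which the same is true of the set*
$$\Big\{x\in(0,1):\ \sup_n|\widehat g_n(x)|=\infty\ \ a.s.\Big\}.$$

**Theorem 2.3.** *Assume* (B1)–(B4), *let the design be a jittered grid, and let $g\in H^{a/4}$. Then $\widehat g_n(x)\to g(x)$ completely for almost every $x\in(0,1)$.*

Thus, under (B1)–(B4) with $2^m\asymp n^a$, some admissible design gives complete consistency almost everywhere for all $g\in H^\nu$ **if and only if $\nu\ge a/4$**.

The functions in Theorem 2.2 are unbounded. On a shifted grid the critical exponent remains positive for bounded functions.

**Theorem 2.4.** *Assume* (B1)–(B4) *with $2^m\asymp n^a$, and let the design be a shifted grid. For $0<\nu<a/(4+2a)$ and $\varepsilon>0$ there is $g\in H^\nu$ with $0\le g\le1$ such that complete consistency fails on a subset of $(0,1)$ of measure at least $1-\varepsilon$.*

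For nonrandom designs, as in [6], we obtain the following consequence.

**Corollary 2.1.** *Assume* (B1) *and* (B3) *with $a=1/3$, and let $2^m\asymp n^{1/3}$. For $u\in(0,1)$ consider the fixed design $x_i=(i-u)/n$.*

(i) *If $g\in H^\nu$ with $\nu>1/12$, then $\widehat g_n(x)\to g(x)$ a.s. for almost every $(u,x)\in(0,1)^2$. Under* (B4) *the convergence is complete.*

(ii) *If $0\le\nu<1/12$, there is $g\in H^\nu$ such that $\sup_n|\widehat g_n(x)|=\infty$ a.s. for almost every $(u,x)$.*

*Remark 2.1.* For $a=1/3$ the moments in (B3) and (B4) have orders $3/2$ and $5/2$. They follow from the hypotheses of Theorems 2.1 and 2.2 of [6], respectively. Our treatment of the errors is standard, and no novelty is claimed for it.

*Remark 2.2.* Two questions about shifted grids are left open. One is almost everywhere consistency at $\nu=a/4$ exactly. The other is the critical exponent for complete consistency over bounded functions. For $a=1/3$, Theorems 2.1 and 2.4 place that exponent in $[1/14,1/12]$.

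## 3. Some lemmas

Write $M=2^m$ and
$$w_i=\int_{\Gamma_i}E_m(x,s)\,ds,\qquad T_ng(x)=\sum_{i=1}^nw_ig(x_i).$$
Then $\widehat g_n(x)=T_ng(x)+\sum_iw_i\vartheta_i$.

**Lemma 3.1.** *Assume* (B1), (B2) *and* (2.2). *There are nonrandom constants $A\ge1$, $c$ and $C$ such that:*

(i) *$|w_i|\le CM/n$, $\sum_i|w_i|\le C$, and $w_i=0$ if $|x_i-x|>A/M$;*

(ii) *for each $x\in(0,1)$, $\sum_iw_i=1$ for all $n\ge n_0(x)$;*

(iii) *$E_m(x,s)\ge cM$ whenever $|x-s|\le c/M$.*

*Proof.* The kernel $E_0$ is bounded and Lipschitz, and it vanishes outside a strip around the diagonal. This gives (i). The standard identity $\sum_k\phi(u-k)=1$ gives $\int E_m(x,s)ds=1$, and hence (ii). The same identity and the Cauchy–Schwarz inequality give $E_0(u,u)=\sum_k\phi(u-k)^2\ge c$. Part (iii) now follows from the Lipschitz property. □

The next lemma uses the truncation and counting argument that also appears in [6].

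**Lemma 3.2.** *For each $n$, let $Z_{n1},\dots,Z_{nn}$ be NOD. Suppose that $\sum_i\mathrm EZ_{ni}\to0$ and $\sum_i\mathrm E|Z_{ni}|^p\le Cn^{-b}$, where $1<p\le2$ and $b>0$. Put $r=\lceil4/b\rceil$. Then, for every $\varepsilon>0$,*
$$\mathrm P\Big(\Big|\sum_iZ_{ni}\Big|>(r+1)\varepsilon,\ \max_i|Z_{ni}|\le\varepsilon\Big)=O(n^{-2}).$$

*Proof.* We use two known facts [15]. First, NOD is preserved by coordinatewise maps that are all nondecreasing or all nonincreasing. Second, $\mathrm E\prod V_i\le\prod\mathrm EV_i$ for nonnegative NOD variables.

Let $t=n^{-b/(2p)}$ and $\lambda=t^{-p}\sum_i\mathrm E|Z_{ni}|^p\le Cn^{-b/2}$. Put $Z_i'=\max\{-t,\min\{Z_{ni},t\}\}$. Then
$$\sum_i\mathrm E|Z_{ni}-Z_i'|\le t\lambda,\qquad \sum_i\mathrm E(Z_i')^2\le t^2\lambda.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathrm E\exp\Big(\pm t^{-1}\sum_iZ_i'\Big)\le\exp\Big(t^{-1}\Big|\sum_i\mathrm EZ_{ni}\Big|+2\lambda\Big).$$
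Hence $\mathrm P(|\sum_iZ_i'|>\varepsilon)\le Ce^{-\varepsilon/(2t)}$ for large $n$.

Suppose that $\max_i|Z_{ni}|\le\varepsilon$ and $|\sum_i(Z_{ni}-Z_i')|>r\varepsilon$. Then at least $r$ of the $Z_{ni}$ exceed $t$, or at least $r$ lie below $-t$. By the orthant inequalities and Markov's inequality, this has probability at most $2\lambda^r=O(n^{-2})$. □

**Lemma 3.3.** *Assume* (B1)–(B3), *and let the design satisfy* (2.2) *and be independent of the errors. Then $\sum_iw_i\vartheta_i\to0$ a.s. for each $x$. Under* (B4) *the convergence is complete.*

*Proof.* Condition on the design. Apply Lemma 3.2 to $w_i^+\vartheta_i$ and to $w_i^-\vartheta_i$, with $p=\min\{2,1/(1-a)\}$ and $b=(1-a)(p-1)$. The resulting bounds are uniform in the design. It therefore suffices to show that $\max_i|w_i\vartheta_i|\to0$ in the required sense.

By (B3) and the Borel–Cantelli lemma, $\max_{i\le n}|\vartheta_i|=o(n^{1-a})$ a.s. This proves the first assertion. Lemma 3.1(i) also gives
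$$\mathrm P\big(\max_i|w_i\vartheta_i|>\varepsilon\big)\le C\varepsilon^{-1}\mathrm E|X|I(|X|>c\varepsilon n^{1-a}),$$
and the right side is summable under (B4). □

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-2A,2A]$ and vanishes outside $[-3A,3A]$. Define
$$G_{x,M}(u)=\chi(u)\,|g(x+u/M)-g(x)|.$$
The following is a quantitative form of the classical result on Lebesgue points.

**Lemma 3.4.** *Let $g\in H^\nu$, $0<\nu\le1/2$ and $1-2\nu<d\le1$. For $x$ outside a set of $d$-dimensional Hausdorff measure zero, $g(x)$ exists and*
$$\|G_{x,M}\|_{H^\nu}^2=o(M^{1-2\nu-d}),\qquad M\to\infty. \tag{3.1}$$

*Proof.* Let $J(x,r)$ be the double integral in (2.1) restricted to $(x-r,x+r)^2$. Fix $\lambda,\rho>0$ and consider the set where $\limsup_{r\to0}r^{-d}J(x,r)>\lambda$. By Vitali's lemma, it is covered by the fivefold enlargements of disjoint intervals whose radii $r_j<\rho$ satisfy
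$$\sum_jr_j^d\le\lambda^{-1}\iint_{|s-t|\le2\rho}\frac{|g(s)-g(t)|^2}{|s-t|^{1+2\nu}}\,ds\,dt.$$
The right side tends to zero with $\rho$. Hence $J(x,r)=o(r^d)$ outside a set of $d$-dimensional measure zero.

Fix such an $x$, and let $g_r$ be the average of $g$ over $(x-r,x+r)$. Then
$$\frac1{2r}\int_{x-r}^{x+r}|g-g_r|^2\le(2r)^{2\nu-1}J(x,r)=o(r^{d+2\nu-1}).$$
The exponent is positive. Summing over the radii $r,r/2,r/4,\dots$ shows that $g_r$ converges, and that the mean square estimate remains true with $g(x)$ in place of $g_r$.

On $[-4A,4A]$, the function $u\mapsto|g(x+u/M)-g(x)|$ therefore has squared $L^2$ norm $o(M^{1-2\nu-d})$. Its double integral over $[-4A,4A]^2$, as in (2.1), is at most $M^{1-2\nu}J(x,4A/M)$. Multiplication by $\chi$ followed by extension by zero is bounded from this local norm into $H^\nu$ [5, Lemmas 5.1 and 5.3]. This proves (3.1). □

We now come to the main estimate. Part (i) is the second moment bound, and part (iii) supplies the gain from $a/2$ to $a/4$.

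**Lemma 3.5.** *Let $L,M,N$ be positive integers with $M\le N$, and let $\Delta$ be the largest number of divisors of a positive integer not exceeding $4LN$. Let $\kappa$ be measurable and supported in $[-1/2,1/2]$, with $|\kappa|\le1$. For $f\in L^2(\mathbb R)$ with $\|f\|_2=\tau$, put*
$$D_n(u)=\sum_{L\le l<2L}e(lu)\int f(\xi)\,\kappa\Big(\frac{ln}M-\xi\Big)d\xi,\qquad W=\sum_{N\le n<2N}\big|\{u\in[0,1]:|D_n(u)|>1\}\big|.$$
*Then:*

(i) *$W\le2\Delta M\tau^2$;*

(ii) *$W=0$ if $L\tau^2\le1$;*

(iii) *$W\le16\Delta^2(\tau^2+M\tau^4)$ if $\tau^2LM/N\le1/96$.*

*Proof.* We may assume $\tau>0$. The squared modulus of the $l$th coefficient of $D_n$ is at most the integral of $|f|^2$ over $\{|\xi-ln/M|\le1/2\}$. A given $\xi$ lies in at most $(M+1)\Delta$ of these intervals. Parseval's identity and Chebyshev's inequality give (i).

For fixed $n$ the intervals have disjoint interiors. Hence $|D_n(u)|^2\le L\tau^2$, which gives (ii).

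To prove (iii), put $b_n=\overline{D_n}/|D_n|$ where $|D_n|>1$, and $b_n=0$ elsewhere. Let
$$W_n=\int_0^1|b_n(u)|\,du,\qquad\beta(n,l)=\int_0^1b_n(u)e(lu)\,du.$$
Since $|b_n|$ is an indicator function,
$$\sum_nW_n=W,\qquad|\beta(n,l)|\le W_n,\qquad\sum_{n,l}|\beta(n,l)|^2\le W. \tag{3.2}$$
Moreover,
$$W\le\sum_n\int_0^1D_nb_n\,du=\int f(\xi)\sum_{n,l}\beta(n,l)\,\kappa\Big(\frac{ln}M-\xi\Big)d\xi.$$
The Cauchy–Schwarz inequality now yields
$$W^2\le\tau^2\sum_{|ln-l'n'|\le M}|\beta(n,l)|\,|\beta(n',l')|, \tag{3.3}$$
where $N\le n,n'<2N$ and $L\le l,l'<2L$. Put $\Lambda=1/(4\tau^2)$, and split the sum according to the size of $\gcd(l,l')$.

*Terms with $\gcd(l,l')\le\Lambda$.* Fix $n,n'$. The relevant pairs $(l,l')$ lie in the symmetric parallelogram
$$\Pi=\{(y,z):|y|\le2L,\ |yn-zn'|\le M\},$$
whose area is at most $8LM/N$.

Suppose first that the integer points of $\Pi$ are collinear. Those with positive coordinates are then multiples $t(p,p')$ of a single primitive vector, and their greatest common divisor is $t$. So at most $\Lambda$ pairs occur.

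Otherwise, the convex hull of the integer points is a symmetric lattice polygon, of some area $V\ge2$. By Pick's theorem it contains at most $2V+2\le3V\le24LM/N$ integer points.

In both cases, (3.2) shows that these terms contribute at most $(\Lambda+24LM/N)W^2$ to the sum.

*Terms with $\gcd(l,l')>\Lambda$.* Fix $(n,l)$. There are at most $\Delta$ choices for $t=\gcd(l,l')$. The integer $l'n'$ is a multiple of $t$ within distance $M$ of $ln$, so it has at most $1+2M/\Lambda$ possible values. Each value arises from at most $\Delta$ pairs $(n',l')$. By the inequality $2|\beta||\beta'|\le|\beta|^2+|\beta'|^2$, symmetry and (3.2), these terms contribute at most $\Delta^2(1+2M/\Lambda)W$.

Substituting both bounds in (3.3) gives
$$W^2\le\tfrac12W^2+\Delta^2(\tau^2+8M\tau^4)W.$$
This proves (iii). □

## 4. Proofs of the main results

Throughout this section $N$ runs through the powers of two, and $n$ is paired with the $N$ for which $N\le n<2N$. By Lemma 3.1, for $x\in(0,1)$ and large $n$,
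$$|T_ng(x)-g(x)|\le\frac{CM}n\sum_{i=1}^n|g(x_i)-g(x)|\,I(|x_i-x|\le A/M). \tag{4.1}$$

***Proof of Theorem 2.1.*** Take $\delta>0$ with $d=d(\nu)+\delta\le1$, and let $x\in(0,1)$ satisfy (3.1). We show that $T_ng(x)\to g(x)$ completely. Since $\delta$ can be arbitrarily small, the theorem then follows from Lemmas 3.3 and 3.4. Constants may depend on $x$ and $g$.

Let $\eta$ be the Fejér kernel with $\mathcal F\eta(\xi)=\kappa(\xi)=(1-2A|\xi|)_+$. It is nonnegative, and $\eta\ge c$ on $[-A,A]$. Write $G=G_{x,M}$ and define the $1$-periodic function
$$S_n(u)=\frac Mn\sum_{i\in\mathbb Z}(\eta G)\Big(\frac{M(i+u)}n\Big).$$
By (4.1),
$$|T_ng(x)-g(x)|\le CS_n(-U_n-nx),$$
and $-U_n-nx$ is uniform modulo one.

The function $S_n$ is real and lies in $L^2[0,1]$. Its $l$th Fourier coefficient is $(\kappa*\mathcal FG)(ln/M)$. Hence, in $L^2[0,1]$,
$$S_n=\int\eta G+2\operatorname{Re}\sum_{L=1,2,4,\dots}D_{n,L},$$
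where $D_{n,L}$ is the polynomial of Lemma 3.5 for $f(\xi)=\mathcal FG(\xi)\,I(\xi\ge LN/(2M))$.

Put $F=LN$ and, keeping $M$ fixed in the sum,
$$W(N,M,L)=\sum_{N\le n<2N}\big|\{u\in[0,1]:|D_{n,L}(u)|>(\log F)^{-2}\}\big|.$$
By (3.1), $\int\eta G\to0$ as $M\to\infty$. Also $\sum_L(\log LN)^{-2}\to0$ as $N\to\infty$. It therefore suffices to prove that
$$\sum_{N\ge N_0}\ \sum_{M\le CN^a}\ \sum_LW(N,M,L)<\infty \tag{4.2}$$
for some $N_0$, where all three variables run through powers of two.

We apply Lemma 3.5 to $(\log F)^2f$. By (3.1), its norm $\tau$ satisfies $\tau^2\le C(\log F)^4M^{1-d}F^{-2\nu}$. Since $1-d(\nu)=\min\{2\nu,\,4\nu/a-1\}$ and $M\le CN^a$,
$$\tau^2\le C(\log F)^4M^{-\delta}\min\Big\{\Big(\frac MF\Big)^{2\nu},\ \frac1M\Big(\frac NL\Big)^{2\nu}\Big\}. \tag{4.3}$$
The classical divisor bound gives $\Delta=F^{o(1)}$. Put $\gamma=\delta\nu/2$ and let $N$ be large.

*Case 1: $M\le N^{\nu/2}$.* Here $M^{1+2\nu}\le N^\nu$. Lemma 3.5(i) and the first bound in (4.3) give $W\le F^{-\nu+o(1)}$.

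In the remaining cases we assume $M>N^{\nu/2}$, so that $M^{-\delta}\le N^{-\gamma}$.

*Case 2: $L>N$.* Lemma 3.5(i) and the second bound in (4.3) give
$$W\le F^{o(1)}N^{-\gamma}(N/L)^{2\nu}\le F^{o(1)}L^{-\gamma}\le F^{-\gamma/2+o(1)}.$$

When $L\le N$, the factor in front of the minimum in (4.3) is at most $N^{-\gamma/2}$. The two bounds in (4.3), and then their product, give
$$\tau^2\le N^{-\gamma/2},\qquad\frac{\tau^2LM}N\le N^{-\gamma/2},\qquad M\tau^4\le N^{-\gamma}\Big(\frac M{L^2}\Big)^{2\nu}. \tag{4.4}$$

*Case 3: $L\le\sqrt M$.* By (4.4), $(L\tau^2)^2\le N^{-\gamma}(L^2/M)^{1-2\nu}\le1$. Lemma 3.5(ii) gives $W=0$.

*Case 4: $\sqrt M<L\le N$.* By (4.4), Lemma 3.5(iii) applies and gives $W\le N^{-\gamma/2+o(1)}\le F^{-\gamma/4+o(1)}$.

In every case $W(N,M,L)\le(LN)^{-\gamma/5}$ for large $N$. There are $O(\log N)$ values of $M$, so (4.2) follows. □

***Proof of Theorem 2.2.*** If $\nu=1/2$, then $d(\nu)=0$ and there is nothing to prove. Let $\nu<1/2$ and fix $0<\delta<1/4$.

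For each large $N$, divide $[0,1)$ into equal cells of length $h\asymp N^{-a}$. Choose $h$ so that $3h\le c/M$ for all $N\le n<2N$, where $c$ is the constant of Lemma 3.1(iii). Let $Q_N(x)$ be the cell containing $x$. If $b\ge0$ is supported within distance $h$ of a cell $Q$, then
$$T_nb(x)\ge cN^a\sum_i|\Gamma_i|\,b(x_i),\qquad x\in Q,\quad N\le n<2N. \tag{4.5}$$

We shall attach to each cell a nonrandom bounded function $b_Q$ of this kind, with
$$\|b_Q\|_{H^\nu}^2\le CN^{-a\,d(\nu)+5\delta}. \tag{4.6}$$
We require that the events $\mathcal E_n(x)=\{T_nb_{Q_N(x)}(x)\ge N^{\delta/2}\}$ satisfy, for almost every $x$,
$$\sum_n\mathrm P(\mathcal E_n(x))=\infty\ \text{ in part (i)},\qquad\mathrm P(\mathcal E_n(x)\text{ infinitely often})=1\ \text{ in part (ii)}. \tag{4.7}$$

Let $B(y)=\min\{1,(2-|y|)_+\}$. By scaling, $\|B(\cdot/r)\|_{H^\nu}^2\le Cr^{1-2\nu}$ for $0<r\le1$.

*Step 1: the case $d(\nu)=1-2\nu$.* Let $y_Q$ be the midpoint of $Q$, and put $b_Q(s)=N^\delta B(2(s-y_Q)/h)$. Then (4.6) holds. Since $\sum_{x_i\in Q}|\Gamma_i|\ge h-2C_0/N$, inequality (4.5) shows that $\mathcal E_n(x)$ occurs surely for large $n$. This gives (4.7) for both parts.

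In Steps 2 and 3 we assume $d(\nu)=2-4\nu/a$ and take
$$b_Q(s)=N^{1-a+2\delta}B\Big(\frac{s-y_Q}\rho\Big),\qquad\rho=N^{-2+\delta},$$
with $y_Q\in Q$ still to be chosen. Again (4.6) holds. Call $x_i$ and $\Gamma_i$ *heavy* if $|\Gamma_i|\ge N^{-1-\delta}$. By (4.5), for large $N$ and $x\in Q$, the event $\mathcal E_n(x)$ occurs whenever a heavy point of the $n$th design lies within $\rho$ of $y_Q$.

*Step 2: the choice of $y_Q$ in part* (i). Let $\Omega_n$ be the union of the intervals $\Gamma_i$ that are not heavy. Then $|\Omega_n|\le2N^{-\delta}$. Call $Q$ *good* if
$$\frac1N\sum_{N\le n<2N}\mathrm E|\Omega_n\cap Q|\le\frac h4.$$
The other cells have total length at most $8N^{-\delta}$. By the Borel–Cantelli lemma, for almost every $x$ the cell $Q_N(x)$ is good for all large $N$.

Let $Q$ be good. By (2.2), the expected number of heavy intervals contained in $Q$, summed over $N\le n<2N$, is at least $hN^2/(2C_0)$. An interval of length $2\rho$ contains at most two heavy points of one design. Indeed, if it contained three, it would contain the interval $\Gamma_i$ of the middle one, whereas $2\rho<N^{-1-\delta}$. Therefore
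$$\frac1h\int_Q\sum_{N\le n<2N}\mathrm P(\text{a heavy point of the $n$th design is within $\rho$ of }y)\,dy\ge\frac{\rho N^2}{4C_0}\ge1.$$
Choose $y_Q$ at which the integrand is at least $1$. In the other cells choose $y_Q$ arbitrarily. This gives (4.7).

*Step 3: the choice of $y_Q$ in part* (ii). Fix a realization of the offsets. For $y\in[0,1]$ let
$$Z(y)=\sum_{p}I\big(\|py+U_p\|\le N^{-1+\delta}\big),$$
where $p$ runs over the primes in $[N,2N)$. Chebyshev's estimate for primes gives $\mu:=\int_0^1Z\ge cN^\delta/\log N$.

For $l\ne0$, the $l$th Fourier coefficient of the indicator of an arc has modulus at most $1/(\pi|l|)$. The terms of $Z$ for distinct primes $p,q$ share only the frequencies $kpq$. Their covariance with respect to $dy$ is therefore at most $\sum_{k\ne0}(\pi^2k^2pq)^{-1}\le N^{-2}$. Hence $\int_0^1(Z-\mu)^2\le\mu+1$, and
$$|\{Z=0\}|\le CN^{-\delta}\log N.$$
This bound is summable over $N$. So for almost every $x$ and all large $N$, the set $\{Z>0\}$ fills at least half of $Q_N(x)$. For large $N$, every point of $Q_N(x)\cap\{Z>0\}$ lies within $\rho$ of a point $x_i$ of the $p$th design, for some prime $p\in[N,2N)$ and $1<i<p$. That point is heavy, because $|\Gamma_i|=1/p$.

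Now choose the $y_Q$ independently, each uniform in its cell. By the second Borel–Cantelli lemma, for almost every $x$ the event $\mathcal E_n(x)$ occurs infinitely often for almost every choice of $(y_Q)$. This holds for every realization of the offsets. Fubini's theorem then gives one nonrandom choice of $(y_Q)$ that satisfies (4.7).

*Step 4: summing the functions $b_Q$.* We prevent cancellation by using random signs, a device familiar from Stein [14]. Take $0<\alpha<d(\nu)$ with $\alpha\le1$, and carry out the preceding steps with $5\delta<a(d(\nu)-\alpha)$.

If $\alpha=1$, let $K=[0,1]$ and let $\sigma$ be Lebesgue measure on $K$. If $\alpha<1$, fix an open interval $J\subset(0,1)$. Let $K\subset J$ be a self-similar Cantor set of dimension $\alpha$, with its natural probability measure $\sigma$. By Fubini's theorem, after a small translation of $K$ we may assume that (4.7) holds for $\sigma$-almost every $x$. In both cases $K$ meets $O(N^{a\alpha})$ cells of generation $N$, and every set of positive $\sigma$-measure has dimension at least $\alpha$.

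Let $\epsilon_Q$ be independent symmetric signs, defined on a separate probability space, and set
$$g=\sum_N\ \sum_{Q\cap K\ne\emptyset}\epsilon_Qb_Q.$$
By (4.6), the sum of $\|b_Q\|_{H^\nu}^2$ over the cells used in generation $N$ is $O(N^{-c})$. The expected $H^\nu$ norms of the inner sums are thus summable, and the series converges in $H^\nu$ for almost all signs. The supports within one generation have bounded overlap, so the series without signs converges in $L^2$. Hence the series converges absolutely almost everywhere, and so almost surely at all design points.

Fix $x$ satisfying (4.7). Then $\widehat g_n(x)$ is the sum of $\epsilon_{Q_N(x)}T_nb_{Q_N(x)}(x)$ and a term that does not involve this sign. For every outcome in $\mathcal E_n(x)$, it follows that
$$\mathrm P_\epsilon\big(|\widehat g_n(x)|\ge N^{\delta/2}\big)\ge\tfrac12. \tag{4.8}$$
By Lemma 3.1(i), changing or deleting finitely many terms of $g$ changes $\widehat g_n(x)$ by a uniformly bounded amount. By Kolmogorov's zero-one law, each of the divergence properties considered below has $\mathrm P_\epsilon$-probability $0$ or $1$.

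For part (ii), fix an outcome for which $\mathcal E_n(x)$ occurs infinitely often. By (4.8), $\sup_n|\widehat g_n(x)|=\infty$ has $\mathrm P_\epsilon$-probability at least $1/2$, and hence $1$.

For part (i), put
$$p_n=\mathrm P(\mathcal E_n(x)),\qquad q_n=\mathrm P\big(\mathcal E_n(x),\ |\widehat g_n(x)|\ge N^{\delta/2}\big).$$
Then $0\le q_n\le p_n$, and $\mathrm E_\epsilon q_n\ge p_n/2$ by (4.8). For each $k$, therefore,
$$\mathrm P_\epsilon\Big(\sum_{n\le k}q_n\ge\frac14\sum_{n\le k}p_n\Big)\ge\frac13.$$
Since $\sum p_n=\infty$, we get $\sum q_n=\infty$ with $\mathrm P_\epsilon$-probability at least $1/3$. The property in (i) thus has positive probability, and hence probability $1$.

By Fubini's theorem, some choice of signs gives $g\in H^\nu$ with the required property at $\sigma$-almost every $x$. If $\nu<a/4$, then $d(\nu)>1$, and taking $\alpha=1$ finishes the proof.

If $\nu\ge a/4$, take $\alpha_k\uparrow d(\nu)$ and disjoint open intervals $J_k$, and let $g_k$ be the corresponding functions. After deleting finitely many terms from each, we may assume that $g_k$ is supported in $J_k$ and $\|g_k\|_{H^\nu}\le2^{-k}$. Put $g=\sum_kg_k$. For $x\in J_k$ and large $n$ we have $T_ng(x)=T_ng_k(x)$. The set in the theorem therefore has dimension at least $\sup_k\alpha_k=d(\nu)$. □

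***Proof of Theorem 2.3.*** Let $\nu=a/4$, and let $x\in(0,1)$ satisfy (3.1) with $d=1$. Put
$$Z_{ni}=\frac Mn|g(x_i)-g(x)|\,I(|x_i-x|\le A/M).$$
For each $n$ these variables are independent, and
$$\sum_i\mathrm EZ_{ni}\le\|G_{x,M}\|_1\to0,\qquad\sum_i\mathrm EZ_{ni}^2\le\frac Mn\|G_{x,M}\|_2^2=O(n^{a-1}).$$
By (4.1) and Lemmas 3.2 and 3.3, it remains to show that $\max_iZ_{ni}\to0$ completely for almost every $x$.

Let $g^{(N)}$ be obtained by averaging $g$ over the dyadic intervals of length $N^{-2}$. Then
$$\|g-g^{(N)}\|_2^2\le N^2\iint_{|s-t|\le N^{-2}}|g(s)-g(t)|^2\,ds\,dt.$$
Since $a=4\nu$, summing a geometric series and using (2.1) gives
$$\sum_NN^a\|g-g^{(N)}\|_2^2\le C\|g\|_{H^\nu}^2. \tag{4.9}$$

If $|s-x|\le A/M$, then $|g^{(N)}(s)-g(x)|$ is at most an average of $G_{x,M}$ over an interval of length $M/N^2$. Hölder's inequality, the Sobolev embedding $H^\nu\subset L^{2/(1-2\nu)}$ and (3.1) give, uniformly in such $s$,
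$$|g^{(N)}(s)-g(x)|\le C\Big(\frac{N^2}M\Big)^{1/2-\nu}\|G_{x,M}\|_{H^\nu}=o(N^{1-2\nu}M^{-1/2})=o(n/M).$$
The last step uses $M^{1/2}\le CN^{2\nu}$.

For large $n$, the inequality $Z_{ni}>\varepsilon$ therefore forces $|g(x_i)-g^{(N)}(x_i)|>\varepsilon n/(2M)$. Hence
$$\mathrm P\big(\max_iZ_{ni}>\varepsilon\big)\le\frac4{\varepsilon^2}V_n(x),\qquad V_n(x)=\frac{M^2}n\int_{|s-x|\le A/M}|g-g^{(N)}|^2\,ds.$$
Finally, $\int V_n(x)\,dx\le CN^{a-1}\|g-g^{(N)}\|_2^2$. By (4.9), $\sum_nV_n(x)<\infty$ for almost every $x$. □

***Proof of Theorem 2.4.*** With $B$ as above and $L=N^{a/2}$, put
$$b_N(s)=\sum_{j=0}^NB\big(L(Ns-j)\big),\qquad g=\min\Big\{1,\sum_{N\ge N_0}b_N\Big\}.$$
For large $N$ we have $0\le b_N\le1$ and $|b_N'|\le LN$, and the support of $b_N$ has measure at most $8/L$. Interpolating between $L^2$ and $H^1$ gives
$$\|b_N\|_{H^\nu}^2\le C(LN)^{2\nu}/L=CN^{\nu(2+a)-a/2}.$$
The exponent is negative, so $\sum_Nb_N\in H^\nu$. By (2.1), $g\in H^\nu$ as well. If $N_0$ is large, then $g(x)=0$ on a subset of $(0,1)$ of measure at least $1-\varepsilon$. Fix $x$ in this subset.

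Let $n=N+k$ with $0\le k\le c_1L$, where $c_1>0$ is so small that $kA/M\le1/(2L)$. Since $Nx_i=i-U_n-kx_i$, every design point with $|x_i-x|\le A/M$ satisfies
$$\|Nx_i\|\le\|U_n+kx\|+\frac1{2L}.$$
With probability $1/L$ we have $\|U_n+kx\|\le1/(2L)$. On this event $g(x_i)=1$ whenever $w_i\ne0$, so $T_ng(x)=1$ if $N$ is large.

Every large $N$ thus contributes at least $c_1$ to $\sum_n\mathrm P(T_ng(x)=1)$, and this series diverges. By Lemma 3.3, $\sum_n\mathrm P(|\widehat g_n(x)-g(x)|>1/2)=\infty$. □

***Proof of Corollary 2.1.*** Use the shifted grid with $U_n=U$ for all $n$. In part (i) we may assume $\nu\le1/2$. Theorem 2.1 with zero errors and Fubini's theorem give $T_ng(x)\to g(x)$ for almost every $(u,x)$. For fixed $u$ this convergence is deterministic, and Lemma 3.3 handles the errors. Part (ii) follows from Theorem 2.2(ii) and Fubini's theorem. □
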